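# Agreement in decentralized non-convex optimization over unstable networks

Claude

*Autonomous unpublished manuscript*

*Keywords:* Decentralized learning; Non-convex optimization; Unstable networks; Approximate agreement

## Abstract

Analyses of decentralized learning over unstable networks often assume that outages are short, and they bound the gradient only on average over the iterates. We ask what workers can agree on when outages may last forever. In each round, up to $t$ workers of a complete network may lose outgoing messages. The losses are smooth on a ball, with gradients pointing outward on its boundary. Algorithms are deterministic and must always terminate.

For convex losses, the workers can agree, to any tolerance, on one approximately stationary model. For non-convex losses this is impossible even when $t=1$ and the losses are arbitrarily similar. We determine, to within one, how many different models must be allowed. For $k\ge2$, $k$ models suffice if $t\le(k-2)2^k+1$, and they do not suffice in high dimension if $t\ge k2^k$. The answer is therefore $\log_2t-\log_2\log_2t+O(1)$. For second-order stationary points of losses with Lipschitz Hessians, it is exactly $t+1$. The upper bound rests on a parametrized Brouwer theorem with logarithmically many continuous branches. It uses exact gradients and is not computationally efficient.

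## 1. Introduction

In decentralized learning, $n$ workers with private losses $f_1,\dots,f_n$ cooperate without a server on the problem

$$\min_x f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

When the losses are non-convex, the usual goal is that the workers end with nearly the same model and that this model is nearly stationary.

Edge devices often go offline, and a synchronous algorithm then blocks. Zheng et al. [1] avoid blocking by reusing the last model received from each neighbor. Their analysis assumes that every outage ends within $\tau$ rounds. Like the analysis for stable networks [2], it bounds an average of squared gradients over the iterates, so it does not say which iterate the workers should keep.

These two features are related. If outages are bounded, the workers can wait for each other and choose together. Otherwise they must choose from different information. They can average their iterates, but an average of stationary points need not be stationary. We therefore ask: **how many different models must be allowed if every worker is to end with a nearly stationary one?**

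Distributed computing suggests the answer $t+1$, which is the threshold for set agreement with $t$ faults [10–12]. This is correct for second-order stationarity. For first-order stationarity the answer turns out to be logarithmic in $t$.

**Main Contributions.** The results concern deterministic algorithms on a complete network, under the assumptions of Section 3.

- In the first part, we show that $k\ge2$ models suffice whenever $t\le(k-2)2^k+1$, for every number of workers, dimension and accuracy. The workers can also agree on a list of any length in which at most $k-1$ entries fail to be nearly stationary. This is a solvability result, with no useful bound on computation or message size.
- In the second part, we show that $k$ models do not suffice when $t$ and the dimension are at least $k2^k$. This holds with unlimited computation, unlimited messages and arbitrarily small heterogeneity. One model already fails for $t=1$ in dimension one.
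- Finally, we show that the corresponding number is $1$ for convex losses and $t+1$ for second-order stationary points.

**Table 1.** Comparison of related results.

| Work | Losses | Outages | Conclusion |
|---|---|---|---|
| Zheng et al. [1] | Non-convex | Bounded | Bound on an average over iterates |
| Su and Vaidya [4] | Convex, scalar | Permanent faults | One model, optimal for a weighted loss |
| El-Mhamdi et al. [5] | Non-convex | Unbounded | Guarantee for a shared random iterate |
| Attiya and Schiller [6] | Non-convex | Unbounded | Impossibility if the system can be partitioned |
| **This paper** | Non-convex | Unbounded, no partition | $\log_2t-\log_2\log_2t+O(1)$ models are necessary and sufficient |

**Road Map.** Section 2 reviews earlier work and Section 3 gives the model. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 treats convex losses and second-order stationarity, and Section 7 concludes.

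## 2. Related work

**Training with faulty workers.** Yu et al. [3] study random message loss, and Zheng et al. [1] study bounded outages. Su and Vaidya [4] observed that permanent faults force one to accept a weighted average of the losses, and we adopt this kind of requirement. El-Mhamdi et al. [5] reduce asynchronous non-convex learning to a form of approximate agreement, returning an iterate with a shared random index. Our lower bound shows that, in our model, no deterministic rule can replace such a random choice. The impossibility result of Attiya and Schiller [6] uses a partition of the system. In our model, $n-t$ workers are heard by everyone in every round.

**Agreement problems.** Exact consensus is impossible with one fault [7,8], while approximate agreement is possible [9]. Set agreement requires $t+1$ values [10–12], and approximate agreement on general complexes is studied in [14]. Our arrangement of executions in a $t$-dimensional space follows the idea of Chaudhuri et al. [13].

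**Continuous selection of solutions.** The least number of continuous local solutions that cover a family of problems is its Schwarz genus [15], which Smale [16] introduced into complexity theory. Browder [18] proved that the fixed points of a one-parameter family contain a connected set spanning all parameter values. The closest mathematical precedent we know is Vassiliev's lower bound of logarithmic order for real roots of odd-degree polynomials [17]. We neither use that result nor compare it with ours beyond the leading order. We know of no earlier logarithmic upper bound.

Our proofs borrow the join construction of Goodwillie calculus [19,20], the stable-range principle for sections (see [21]), Ostrand's shifted grids [23], and a characteristic-class computation familiar from mass partitions [22].

## 3. Preliminaries

The workers communicate in rounds, and every pair is linked. Models lie in the closed ball $\mathbb B\subset\mathbb R^d$ of radius $R$ centered at the origin.

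**Assumption 1** (*Unbounded instability*). Let $1\le t<n$. In each round an adversary chooses at most $t$ unstable workers and drops any of the messages they send to others. All other messages arrive. The unstable set may change in every round or stay the same forever.

**Assumption 2** (*Losses*). Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb B$, and $\langle\nabla f_i(x),x\rangle>0$ whenever $\|x\|=R$.

A smooth Lipschitz loss with weight decay satisfies Assumption 2 for large $R$. We measure heterogeneity by

$$\varsigma^2=\max_{x\in\mathbb B}\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2.$$

**Valid models.** Up to $t$ losses may never be heard of. We therefore call $x$ *$\epsilon$-valid* if $\|\nabla f_\lambda(x)\|\le\epsilon$ for some $f_\lambda=\sum_j\lambda_jf_j$, where $\lambda$ is a probability vector with all $\lambda_j\le1/(n-t)$. Since $\sum_j(\lambda_j-1/n)^2\le t/(n(n-t))$, the Cauchy–Schwarz inequality shows that an $\epsilon$-valid model satisfies

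$$\|\nabla f(x)\|\le\epsilon+\varsigma\sqrt{t/(n-t)}.\tag{2}$$

**Algorithms.** A worker knows its identity, its own loss and the problem parameters. Its messages and its output are deterministic functions of these and of what it has received. An algorithm is *non-blocking* if every worker produces an output after finitely many rounds in every execution.

**Definition 1.** The *agreement number* $\kappa(t)$ is the least $k$ with the following property. For all $n>t$, all $d,L,R$ and all $\epsilon,\delta>0$, there is a non-blocking algorithm in which every worker outputs an $\epsilon$-valid model, and the outputs of each execution can be divided into at most $k$ groups of diameter at most $\delta$.

## 4. Agreement on logarithmically many models

### 4.1. Algorithm

The workers first agree approximately on a description of the losses. They then convert this description into models by continuous maps.

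A loss satisfying Assumption 2 has an interior minimizer, so its gradient is bounded by $2LR$. By the Arzelà–Ascoli theorem, there is a finite set $\mathcal N$ of such losses whose gradients approximate the gradient of any such loss to within $\epsilon/2$, uniformly on $\mathbb B$.

A description is an array $z\in[0,1]^{n\times\mathcal N}$. Each choice of $(h_1,\dots,h_n)\in\mathcal N^n$ and of a set $D$ of $t$ workers defines a $t$-dimensional cube of descriptions by the conditions

$$z[j,h]=0\ \text{ for }h\ne h_j,\qquad z[j,h_j]=1\ \text{ for }j\notin D.$$

Let $Q$ be the union of these cubes. It is a compact polyhedron of dimension $t$. Define

$$g(z,x)=\frac{\sum_{j,h}z[j,h]\,\nabla h(x)}{\sum_{j,h}z[j,h]},\qquad z\in Q,\ x\in\mathbb B.\tag{3}$$

The algorithm uses continuous maps $X_1,\dots,X_m:Q\to\mathbb B$, fixed in advance and supplied by Theorem 2 below.

> **Algorithm 1** (at worker $i$)
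>
> **Input:** the set $\mathcal N$, the maps $X_1,\dots,X_m$ and the number of rounds $K$.
>
> 1. Choose $h_i\in\mathcal N$ with $\max_{\mathbb B}\|\nabla f_i-\nabla h_i\|\le\epsilon/2$.
> 2. In round 1, send $h_i$. Set $z_i[j,h_j]=1$ for $j=i$ and for each worker $j$ that is heard. Set all other entries to $0$.
> 3. In rounds $2,\dots,K$, send $z_i$ and replace it by the mean of itself and the arrays received.
> 4. Form the list $x_{i,j}=X_j(z_i)$, $1\le j\le m$. Mark entry $j$ if $\|g(z_i,x_{i,j})\|\le\epsilon/2$.
> 5. Output the first marked entry.

### 4.2. Theoretical results

**Theorem 1.** *Under Assumptions 1 and 2, let $k\ge2$, $t\le(k-2)2^k+1$, $m\ge k$ and $\epsilon,\delta>0$. There are maps $X_j$ and a number $K$, independent of the losses and the adversary, for which Algorithm 1 has the following properties.*

1. *For all workers $i,i'$ and all $j$, we have $\|x_{i,j}-x_{i',j}\|\le\delta$.*
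2. *Every worker marks at least $m-k+1$ entries, and each marked entry is $\epsilon$-valid.*

*In particular, $\kappa(t)\le k$.*

The main step is a statement about zeros of vector fields that does not mention networks.

**Theorem 2.** *Let $k\ge2$, and let $Q$ be a compact polyhedron of dimension $t\le(k-2)2^k+1$. Let $g:Q\times\mathbb B\to\mathbb R^d$ be continuous, with $\langle g(z,x),x\rangle>0$ for $\|x\|=R$. For every $\eta>0$ and $m\ge k$, there are continuous maps $X_1,\dots,X_m:Q\to\mathbb B$ such that, at each $z\in Q$,*

$$\|g(z,X_j(z))\|<\eta\quad\text{for all but at most }k-1\text{ indices }j.$$

We note three consequences.

- **Approximate fixed points.** With $m=k$, Theorem 2 is a parametrized form of Brouwer's theorem. Dimension counting alone would give $t+1$ branches.
- **Few bad iterates.** The lists can be read as a common sequence of iterates. At each worker at most $k-1$ of them are invalid, however small $\epsilon$ is.
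- **One model from a shared coin.** Suppose the workers share a uniform index in $\{1,\dots,m\}$, independent of the losses and the adversary, and output that entry. They always agree to within $\delta$. With probability at least $1-(k-1)/m$, all outputs are $(\epsilon+L\delta)$-valid.

### 4.3. Analysis of Algorithm 1

We first fix some terminology. The join $A*B$ consists of formal convex combinations of a point of $A$ and a point of $B$. We write $A^{*k}$ for the join of $k$ copies of $A$. A nonempty space is $(-1)$-connected. The join of an $a$-connected and a $b$-connected complex is $(a+b+2)$-connected [24].

Let $Q$ be a finite complex of convex cells. A *carrier* $Z$ assigns to each closed cell $\sigma$ a subcomplex $Z(\sigma)$ of one fixed finite simplicial complex, with $Z(\sigma')\subset Z(\sigma)$ whenever $\sigma'\subset\sigma$. A continuous map on $Q$ is *carried by $Z$* if it sends each $\sigma$ into $Z(\sigma)$.

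Let $\Delta_p$ be the simplex with vertex set $[p]=\{1,\dots,p\}$, so that $\dim\Delta_p=p-1$. For nonempty $U\subset[p]$, let $\Delta_U$ be the corresponding face. Inside a join, $U$ denotes a discrete space. For a finite complex $Y$, define the function space

$$T_p(Y)=\{\psi:\Delta_p\to Y*[p]\ \text{continuous}:\ \psi(\Delta_U)\subset Y*U\text{ for all nonempty }U\}.$$

It contains $Y$ as the constant maps.

**Lemma 1** (Higher Blakers–Massey theorem [19, Theorem 2.3]). *If $Y$ is $c$-connected, $c\ge0$, then the pair $(T_p(Y),Y)$ is $(pc+1)$-connected.*

The cited theorem says that a strongly homotopy cocartesian $p$-cube whose initial maps are $k_1,\dots,k_p$-connected is $(1-p+\sum_sk_s)$-cartesian. We apply it to the cube $U\mapsto Y*U$, which is formed by gluing cones along $Y$. Each inclusion of $Y$ in a cone is $(c+1)$-connected, and $T_p(Y)$ is the homotopy limit over nonempty $U$.

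The next lemma removes auxiliary simplices from the domain of a carried map.

**Lemma 2.** *Let $p\ge2$ and $c\ge0$. Let $Z$ be a carrier on $Q$ with $c$-connected values, and let $\dim Q\le pc+1$. Suppose that, for some $r\ge0$, there is a map on $Q\times(\Delta_p)^r$ carried by*

$$\sigma\times\Delta_{U_1}\times\dots\times\Delta_{U_r}\ \longmapsto\ Z(\sigma)*U_1*\dots*U_r.\tag{4}$$

*Then there is a map on $Q$ carried by $Z$.*

**Proof.** It suffices to pass from $r\ge1$ to $r-1$. Put $Q'=Q\times(\Delta_p)^{r-1}$, and let $Y$ be the carrier (4) on $Q'$. Its values are $(c+r-1)$-connected.

Regard the given map as a function of its last factor. This gives a continuous map $H$ on $Q'$ that sends each cell $\sigma$ into $T_p(Y(\sigma))$. Moreover,

$$\dim Q'\le pc+1+(p-1)(r-1)\le p(c+r-1)+1.\tag{5}$$

We deform $H$ cell by cell, in order of dimension. On each $\sigma$ the deformation will stay in $T_p(Y(\sigma))$ and end in $Y(\sigma)$.

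Suppose it has been defined on $\partial\sigma\times[0,1]$. Together with $H$ on $\sigma\times\{0\}$, it maps a disc of dimension $\dim\sigma$ into $T_p(Y(\sigma))$, with boundary in $Y(\sigma)$. By Lemma 1 and (5), this disc can be deformed into $Y(\sigma)$ with its boundary fixed. That deformation fills $\sigma\times[0,1]$. The final map is carried by $Y$. □

The vector field enters through the following lemma, which halves the dimension at the cost of one join factor. Let $C=[-2R,2R]^d$, and let $\sigma^{(q)}$ denote the $q$-skeleton of a cell $\sigma$.

**Lemma 3.** *Let $g:Q\times C\to\mathbb R^d$ be continuous, with $g(z,x)=x$ for $x\in\partial C$. Let $\eta>0$, and let $E$ be a carrier with values in $C$ such that*

$$z\in\sigma,\quad\|g(z,x)\|<\eta/2\quad\Longrightarrow\quad x\in E(\sigma).\tag{6}$$

*If $q\ge0$ and $\dim Q\le2q+1$, there is a map on $Q$ carried by $\sigma\mapsto E(\sigma)*\sigma^{(q)}$.*

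**Proof.** Each $g(z,\cdot)$ has a zero by Brouwer's theorem, so $E(\sigma)$ is nonempty. The skeleton $\sigma^{(q)}$ is $(q-1)$-connected. Hence $Z(\sigma)=E(\sigma)*\sigma^{(q)}$ is $q$-connected.

Identify $C$ with $(\Delta_2)^d$, naming the endpoints of each interval $-$ and $+$. Send $(z,x)$ to the point of $C*\{-,+\}^{*d}$ with the following weights, normalized to have sum one:

- weight $\max\{0,\eta/2-\|g(z,x)\|\}$ on $x\in C$;
- weight $|g_a(z,x)|$ on the sign of $g_a(z,x)$ in the $a$th copy of $\{-,+\}$.

The total weight is positive, and the map is continuous. By (6), a point $x$ with positive weight lies in $E(\sigma)$ whenever $z\in\sigma$. On a face $x_a=\pm2R$, only the corresponding sign occurs. The map is therefore carried by (4) with $p=2$ and $r=d$. Lemma 2 with $c=q$ completes the proof. □

**Proof of Theorem 2.** *Step 1: the carrier.* For $x\in C\setminus\mathbb B$, set

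$$g(z,x)=(1-\theta)\,g(z,Rx/\|x\|)+\theta x,\qquad\theta=\min\{1,\|x\|/R-1\}.$$

This extension equals $x$ on $\partial C$, and $\langle g(z,x),x\rangle>0$ for $\|x\|\ge R$. After decreasing $\eta$, we may assume that $\|g(z,x)\|\ge\eta$ whenever $\|x\|\ge R$.

Triangulate $Q$ and $C$ so finely that $g$ varies by less than $\eta/2$ on every product of two simplices. Let $E(\sigma)$ be the union of the closed simplices of $C$ that contain some $x$ with $\|g(z,x)\|<\eta/2$ for some $z\in\sigma$. Then (6) holds, and

$$z\in\sigma,\quad x\in E(\sigma)\quad\Longrightarrow\quad\|g(z,x)\|<\eta\ \text{ and }\ x\in\mathbb B.\tag{7}$$

*Step 2: enlarging the domain.* Put $p=2^k$, $r=t+1$ and $Q'=Q\times(\Delta_p)^r$. Then

$$\dim Q'=t+(p-1)r=2^kr-1.$$

Pull $g$ and $E$ back to $Q'$. Let $W$ be the carrier on $Q'$ that assigns $U_1*\dots*U_r$ to the cell $\sigma\times\Delta_{U_1}\times\dots\times\Delta_{U_r}$.

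We claim that, for $0\le j\le k$, there is a map $\phi_j$ on the $(2^jr-1)$-skeleton of $Q'$ carried by $E^{*j}*W$. The values of $W$ are $(r-2)$-connected, so $\phi_0$ can be built cell by cell. Given $\phi_j$, apply Lemma 3 to the $(2^{j+1}r-1)$-skeleton with $q=2^jr-1$, and compose the resulting map with $\mathrm{id}*\phi_j$. Since carriers are monotone, the composition is carried by $E^{*(j+1)}*W$. This proves the claim.

*Step 3: returning to $Q$.* The map $\phi_k$ is defined on all of $Q'$. It is carried by (4) with $Z=E^{*k}$, whose values are $(k-2)$-connected. Since $t\le p(k-2)+1$, Lemma 2 gives a map on $Q$ carried by $E^{*k}$.

The join coordinates of this map are continuous weights $\mu_1,\dots,\mu_k\ge0$ with sum one, and continuous points $y_a(z)$ defined where $\mu_a(z)>0$. By (7), these points lie in $\mathbb B$ and satisfy $\|g(z,y_a(z))\|<\eta$.

*Step 4: constructing $m$ maps.* For $1\le j\le m$, define the closed set

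$$A_j=\Big\{z\in Q:\ \operatorname{dist}\big(k^2\mu_a(z),\ \mathbb Z+j/m\big)\ge\tfrac1{3m}\ \text{ for }a=1,\dots,k-1\Big\}.$$

Each $a$ excludes a given $z$ from at most one $A_j$. Thus $z$ belongs to all but at most $k-1$ of these sets.

Each $A_j$ is a finite disjoint union of closed pieces on which $\mu_1,\dots,\mu_{k-1}$ vary by less than $1/k^2$. On such a piece all $k$ weights vary by less than $1/k$. At any point some weight is at least $1/k$, so some $\mu_a$ is positive on the whole piece. Set $X_j=y_a$ there. Extend $X_j$ from $A_j$ to $Q$ by Tietze's theorem, and project onto $\mathbb B$. □

**Proof of Theorem 1.** Apply Theorem 2 to (3) with $\eta=\epsilon/2$. After round 1, all arrays $z_i$ lie in one cube of $Q$, determined by the chosen $h_j$ and the unstable workers of that round. Averaging keeps them in this cube.

In each later round, every worker gives weight at least $1/n$ to each of the same $n-t$ stable workers. The diameter of $\{z_1,\dots,z_n\}$ is therefore multiplied by at most $t/n$. The maps $X_j$ are uniformly continuous, so property 1 holds for a sufficiently large fixed $K$.

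By Theorem 2, every worker marks at least $m-k+1$ entries. The weights $\lambda_j=z_i[j,h_j]/\sum_lz_i[l,h_l]$ are at most $1/(n-t)$, and $\|\nabla f_\lambda-g(z_i,\cdot)\|\le\epsilon/2$ on $\mathbb B$. This proves property 2.

The first marked index is at most $k$. Grouping the workers by this index gives $\kappa(t)\le k$. □

## 5. Logarithmically many models are necessary

### 5.1. Hard instances

Put $t_1=1$, and $t_k=k2^k$ for $k\ge2$. Put $N_1=0$ if $k=1$, and $N_j=k2^{j-1}$ for $1\le j\le k$ otherwise. In both cases $\sum_j(N_j+1)=t_k$.

Divide a parameter $b\in\mathbb R^{t_k}$ into blocks $b^{(j)}\in\mathbb R^{N_j+1}$, and define

$$B=\{b:\ 1\le\|b^{(j)}\|_\infty\le2\text{ for all }j\},\qquad u_j=\frac{b^{(j)}}{\|b^{(j)}\|},\qquad s_j=\|b^{(j)}\|_\infty-1.$$

The coordinates $(u,s)$ identify $B$ with $\prod_jS^{N_j}\times[0,1]^k$. Divide the first $t_k$ coordinates of $x\in\mathbb R^d$ in the same way, and set

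$$f_b(x)=\frac{\|x\|^2}2-\sum_{j=1}^k\Big(2\log\cosh\langle x^{(j)},u_j\rangle+s_j\langle x^{(j)},u_j\rangle\Big).\tag{8}$$

Each block is a double well with direction $u_j$ and tilt $s_j$. The Hessian has eigenvalues in $[-1,1]$, and $\|\nabla f_b(x)-x\|\le3\sqrt k$. Hence Assumption 2 holds with $L=1$ and $R=4\sqrt k$.

Let $\pi_j$ negate the block $b^{(j)}$. The key symmetry is

$$f_{\pi_jb}=f_b\quad\text{whenever }s_j=0.\tag{9}$$

### 5.2. Theoretical results

The lower bound applies even if each worker may output several candidates, only one of which needs to be good.

**Theorem 3.** *Let $k\ge1$, $n>t\ge t_k$, $d\ge t_k$ and $\varsigma_0>0$. Under Assumption 1, no deterministic non-blocking algorithm guarantees both of the following for all losses that satisfy Assumption 2 and have $\varsigma\le\varsigma_0$.*

1. *Every worker outputs a finite list in $\mathbb B$ containing some $x$ with $\|\nabla f(x)\|\le LR/(16\sqrt k)$.*
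2. *The entries of all the lists can be covered by $k$ sets of diameter at most $R/(4\sqrt k)$.*

*In particular, $\kappa(t)>k$.*

**Corollary 1.** *Let $k_0$ be the least positive integer with $k_02^{k_0}>t$. Then $\kappa(t)\in\{k_0,k_0+1\}$, and $\kappa(t)=k_0$ if $t\le(k_0-2)2^{k_0}+1$. Consequently, as $t\to\infty$,*

$$\kappa(t)=\log_2t-\log_2\log_2t+O(1).$$

- **Exact values.** Theorems 1 and 3 give, for example, $\kappa(1)=2$, $\kappa(8)=3$, $\kappa(30)=4$ and $\kappa(1000)=8$.
- **One unstable worker.** Outputting the origin gives $\|\nabla f\|\le LR$ without communication. By the case $k=1$, no algorithm whose outputs always agree to within $R/4$ improves this guarantee by a factor of $16$.
- **Bad iterates are unavoidable.** For $t\ge t_k$ and small $\epsilon,\delta$, no algorithm can guarantee common lists of length $m\ge k$ with at most $k-1$ invalid entries. The first $k$ entries would contradict Theorem 3.

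### 5.3. Analysis of the hard instances

We first arrange executions in a $t$-dimensional family. Fix an integer $M\ge1$ and put $\theta_i=i/(n+1)$. Let $\rho_i$ round each coordinate $v$ of a vector to

$$\operatorname{sign}(v)\,\lfloor M|v|+\theta_i\rfloor/M.$$

This rounding is odd and monotone. It fixes the integers and moves each coordinate by at most $1/M$. In particular, it preserves the set $B$ above and each of its faces $s_j=0$.

**Lemma 4.** *Let $B\subset[-2,2]^t$ be any set preserved by the maps $\rho_i$, and let $(f_b)_{b\in B}$ be losses. Consider an algorithm that is non-blocking on the inputs $(f_{\rho_1(b)},\dots,f_{\rho_n(b)})$. For each $b\in B$ one can choose an execution with these inputs, together with continuous functions $\omega_i:B\to[0,\infty)$, so that:*

1. *only finitely many outputs occur, and the output of worker $i$ is locally constant on $\{\omega_i>0\}$;*
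2. *$\sum_i\omega_i(b)>0$ for every $b$;*
3. *the pattern of dropped messages and the values $\omega_i(b)$ depend only on $(|b_1|,\dots,|b_t|)$.*

**Proof.** There are finitely many input vectors and finitely many drop patterns per round. By König's lemma, all workers produce their outputs within a common number $K$ of rounds. Thus only finitely many outputs occur.

We construct the executions round by round. We maintain pairwise disjoint, nonempty finite sets $J_i\subset(0,\infty)$ such that the state of worker $i$ is locally constant wherever

$$\omega_i(b):=\min_{1\le a\le t}\operatorname{dist}(|b_a|,J_i)>0.$$

Initially, take $J_i=\{(c-\theta_i)/M:c=1,\dots,2M\}$, the set of jumps of the rounding.

Given these sets, choose $\gamma>0$ so that distinct points of $\{0\}\cup\bigcup_iJ_i$ are more than $3\gamma$ apart. Put $\gamma_i=i\gamma/n$. In the next round, drop the message from $j$ to $i\ne j$ exactly when $\omega_j(b)\le\gamma_i$. Each of the $t$ numbers $|b_a|$ is within $\gamma$ of at most one $J_j$, so at most $t$ workers are unstable.

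Define

$$J_i'=J_i\cup\bigcup_{j\ne i}\big((J_j-\gamma_i)\cup(J_j+\gamma_i)\big).$$

These sets are pairwise disjoint, because a new point determines the nearest old point and its distance $\gamma_i$ from it.

Suppose that no $|b_a|$ lies in $J_i'$. Then $\omega_i(b)>0$, and $\omega_j(b)\ne\gamma_i$ for every $j\ne i$. The set of workers heard by $i$ is therefore constant near $b$. Each of them has $\omega_j(b)>\gamma_i>0$, so its message is also constant near $b$. Hence the new state of $i$ is constant near $b$, which completes the induction.

Use the functions $\omega_i$ obtained after round $K$. Each $|b_a|$ belongs to at most one $J_i$, and $n>t$, so property 2 holds. Property 3 holds by construction. □

We now return to the set $B$ of Section 5.1. The next lemma is the source of the dimension $k2^k$.

**Lemma 5.** *Let $k\ge2$, and let $F:B\to\mathbb R^k$ be continuous. Suppose that, for every $j$,*

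$$F_j(b)=1\ \text{ if }s_j=1,\qquad F_j(b)+F_j(\pi_jb)\le1\ \text{ if }s_j=0.\tag{10}$$

*Then the image of $F$ contains $(1/2,1)^k$.*

**Proof.** Fix $y\in(1/2,1)^k$. The group $\{\pm1\}^k$ acts freely on $B$ by negating blocks. The quotient is $P\times[0,1]^k$, where $P=\prod_j\mathbb{RP}^{N_j}$. For $A\subset[k]$, put

$$\widehat F_A(b)=2^{-k}\sum_{e\in\{\pm1\}^k}\Big(\prod_{j\in A}e_j\Big)F(eb).$$

Then $F=\sum_A\widehat F_A$. It suffices to find a common zero of $\widehat F_\varnothing-y$ and all $\widehat F_A$ with $A\ne\varnothing$.

Write $H^*(P;\mathbb F_2)=\mathbb F_2[\alpha_1,\dots,\alpha_k]/(\alpha_1^{N_1+1},\dots,\alpha_k^{N_k+1})$. For $A\ne\varnothing$, the map $\widehat F_A$ is a section of $k$ copies of the line bundle with first Stiefel–Whitney class $\sum_{j\in A}\alpha_j$. The sum of these bundles has rank $k(2^k-1)=\dim P$ and top class

$$\prod_{A\ne\varnothing}\Big(\sum_{j\in A}\alpha_j\Big)^k.\tag{11}$$

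Exactly $2^{j-1}$ sets $A$ have largest element $j$. In lexicographic order with $\alpha_k>\dots>\alpha_1$, the leading monomial of (11) is therefore $\prod_j\alpha_j^{N_j}$, with coefficient one. This is the only monomial of its degree that is nonzero in $H^*(P;\mathbb F_2)$. Thus a generic section over $P$ has an odd number of zeros.

By (10), the $j$th coordinate of $\widehat F_\varnothing-y$ is negative on $s_j=0$ and positive on $s_j=1$. Deform this function linearly to $(s_j-1/2)_{j\le k}$. At the same time, deform the other components linearly to a generic section pulled back from $P$. The sign conditions exclude boundary zeros throughout the deformation, so the mod 2 zero count is preserved. The final count is odd, and hence the original section has a zero. □

**Proof of Theorem 3.** By scaling, assume $L=1$ and $R=4\sqrt k$. The gradient threshold is then $1/4$ and the diameter bound is $1$. The adversary may use fewer unstable workers, so assume $t=t_k$. Suppose that an algorithm with properties 1 and 2 exists.

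By uniform continuity, we can choose $M$ so large that

$$\|\nabla f_{\rho_i(b)}(x)-\nabla f_b(x)\|\le\min\{\varsigma_0/2,\ 0.01\}\quad\text{for all }i,\ b\in B,\ x\in\mathbb B.$$

The inputs in Lemma 4 then have $\varsigma\le\varsigma_0$. Let $\mathcal L_i(b)$ be the list output by worker $i$ in the execution chosen there. It contains a point with $\|\nabla f_b(x)\|<0.3$.

*Step 1: labels.* The derivative of $f_b$ along $u_j$ is $w(\langle x^{(j)},u_j\rangle)-s_j$, where $w(a)=a-2\tanh a$. The function $w$ is odd and is convex on $[0,\infty)$. Its values at $1/2$ and $3/2$ are below $-0.3$, and its minimum on $[0,\infty)$ exceeds $-0.54$. Therefore

$$w<-0.3\ \text{ on }[1/2,3/2],\qquad w<0.54\ \text{ on }(-\infty,3/2].\tag{12}$$

Define a weight $\nu$ and a label $\ell\in\{0,1\}^k$ by

$$\nu(b,x)=\max\{0,\ 0.3-\|\nabla f_b(x)\|\},\qquad\ell_j(b,x)=\mathbf 1\{\langle x^{(j)},u_j\rangle>1\}.$$

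By (12), $\nu(b,x)>0$ implies $\langle x^{(j)},u_j\rangle\notin[1/2,3/2]$ for every $j$. Thus $\nu\ell$ is continuous. Also, for fixed $b$, two points with positive weight and different labels are more than $1$ apart. If $s_j=1$, then (12) shows that every point with positive weight has $\ell_j=1$.

*Step 2: a continuous map.* Define

$$F(b)=\frac{\sum_i\omega_i(b)\sum_{x\in\mathcal L_i(b)}\nu(b,x)\,\ell(b,x)}{\sum_i\omega_i(b)\sum_{x\in\mathcal L_i(b)}\nu(b,x)}.$$

The denominator is positive. Each inner sum is bounded, and it is continuous where $\omega_i>0$. Hence $F$ is continuous.

By Step 1, $F_j=1$ on $s_j=1$. If $s_j=0$, the executions at $b$ and $\pi_jb$ have the same inputs, by (9) and the oddness of the rounding. They also have the same drop pattern, so they produce the same lists. The weights $\omega_i$ and $\nu$ agree as well, while $\ell_j(b,x)+\ell_j(\pi_jb,x)\le1$. Thus $F$ satisfies (10).

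*Step 3: the contradiction.* By property 2 and Step 1, at most $k$ labels have positive weight at any $b$. The image of $F$ therefore lies in a finite union of convex hulls of $k$ points, and it has empty interior in $\mathbb R^k$. For $k\ge2$, this contradicts Lemma 5.

For $k=1$, the map $F$ takes values in $\{0,1\}$ on $B=[-2,-1]\cup[1,2]$. Since $F(\pm2)=1$, continuity gives $F(1)+F(-1)=2$, which contradicts (10).

Finally, taking $\epsilon$, $\delta$ and $\varsigma_0$ small and using (2) gives $\kappa(t)>k$. □

**Proof of Corollary 1.** If $k_0=1$, then $t=1$, and Theorems 1 and 3 give $\kappa(1)=2$. Otherwise $t\ge(k_0-1)2^{k_0-1}\ge t_{k_0-1}$, so $\kappa(t)\ge k_0$. Also $t<k_02^{k_0}\le(k_0-1)2^{k_0+1}$, so Theorem 1 applies with $k=k_0+1$. Under the additional condition it applies with $k=k_0$. The asymptotic formula follows from $(k_0-1)2^{k_0-1}\le t<k_02^{k_0}$. □

## 6. Convex losses and second-order stationarity

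We consider two variants of Definition 1. In the *convex* variant, all losses are convex. In the *second-order* variant, the Hessians have a known Lipschitz constant, which is a further problem parameter. A valid model must then also satisfy $\nabla^2f_\lambda(x)\succeq-\epsilon I$, for the same $\lambda$.

**Theorem 4.** *Under Assumptions 1 and 2, the agreement number is $1$ in the convex variant and $t+1$ in the second-order variant.*

**Proof.** *Convex losses.* Choose $\mathcal N$ to consist of convex losses. The field $g(z,x)+\epsilon x/(2R)$ is strongly monotone in $x$ and points outward on $\partial\mathbb B$. It has a unique zero $X(z)$, which is continuous in $z$ and satisfies $\|g(z,X(z))\|\le\epsilon/2$. Run Algorithm 1 with this single map.

*Second-order upper bound.* By the Arzelà–Ascoli theorem, we can choose $\mathcal N$ to approximate both gradients and Hessians to within $\epsilon/2$. Since $\dim Q=t$, we can cover $Q$ by $t+1$ finite families of arbitrarily small closed sets, with the sets in each family pairwise disjoint.

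For each set, choose one description in it and a minimizer over $\mathbb B$ of the corresponding weighted loss. This minimizer is interior, so it has zero gradient and a positive semidefinite Hessian. If the sets are small enough, it is valid for any worker whose $z_i$ lies in that set.

Run steps 1–3 of Algorithm 1, and let each worker output the point assigned to a set containing $z_i$. For large $K$, the arrays $z_i$ meet at most one set of each family. There are therefore at most $t+1$ different outputs.

*Second-order lower bound.* Suppose that $t$ groups suffice with $\epsilon=1/4$ and $\delta=1$. Apply Lemma 4 with $B=[-1,1]^t$, $d=t$, $L=1$, $R=4\sqrt t$ and

$$f_b(x)=\sum_{j=1}^t\big(x_j^2/2-2\log\cosh x_j-b_jx_j\big).$$

Every mixture of these losses has Hessian $\operatorname{diag}(w'(x_j))$. Since $w'<-1/2$ on $[-1/2,1/2]$, a valid output has $|x_j|>1/2$ for all $j$. Label it by $\ell_j=\mathbf 1\{x_j>0\}$. Outputs in the same group then have the same label.

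If $b_j=1$, every input has tilt $1$ in coordinate $j$, and (12) forces $\ell_j=1$. Likewise, $b_j=-1$ forces $\ell_j=0$. The average of the workers' labels with weights proportional to $\omega_i(b)$ is continuous in $b$. By the Poincaré–Miranda theorem, it maps $B$ onto $[0,1]^t$. But each of its values is a convex combination of at most $t$ vertices of the cube, which is a contradiction. □

## 7. Conclusion

We determined, to within one, how many models deterministic non-blocking workers must be allowed when $t$ of them may suffer unbounded outages. The number is $1$ for convex losses, about $\log_2t-\log_2\log_2t$ for stationary points of non-convex losses, and $t+1$ for second-order stationary points. In particular, deterministic agreement on one stationary model requires some further assumption, such as the bounded instability of [1].

Three questions remain open. The first is the exact threshold between $(k-2)2^k+1$ and $k2^k$. The second is whether logarithmically many models can be reached with a practical number of gradient queries and messages of model size. The third is what happens on sparse networks, or without the boundary condition in Assumption 2, since our upper bound covers neither case.
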